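# A Short Proof That the Majority Rule Is Asymptotically Best Among Weighted k-Nearest Neighbor Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—For fixed $k$ and independent, identically distributed samples in Euclidean space, no rule that weights the $k$ nearest neighbors by nonnegative functions of the pattern positions has a smaller asymptotic probability of error than the majority rule. We reduce this theorem of Bailey and Jain to one application of the inequality of arithmetic and geometric means. The proof covers any distribution and any finite number of classes, with ties among classes broken uniformly at random.**

## I. INTRODUCTION

Bailey and Jain [1] showed that the distance-weighted $k$-nearest neighbor rule of Dudani [2] cannot improve on the majority rule when $k$ is fixed and the sample grows, and that no other weighting by position can do so either. Their proof expands the difference between the two error probabilities over all sequences of classes. Each sequence is paired with the one obtained by interchanging the two classes that the rules select, and the paired terms are then factored. The calculation treats each decision as a function of the class sequence, so random ties call for a further argument. Devroye, Györfi, and Lugosi [3, Sec. 5.5] give a counting proof for two classes and fixed weights.

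In this correspondence we use the fact that a weighted rule sees only which neighbors agree with one another. Given that information, a larger group of agreeing neighbors is at least as likely to be right as a smaller one. To see this, we trim the larger group to the size of the smaller. The two groups become interchangeable, and the claim becomes $E[U^dV]\le E[U^{d+1}]$ for identically distributed $U,V\ge 0$. This step involves neither rule. The expansion, the rule-dependent pairing, and the factorization are therefore not needed, and tied groups require no separate treatment.

The use of symmetry among the classes is present in [1], and in selection problems it goes back to Bahadur and Goodman [4]. D'Archivio *et al.* [5] have recently compared plurality voting with other symmetric rules by averaging over assignments of probabilities to labels. The inequality between groups is not new in itself. It is a case of Muirhead's inequality [6, Theorem 45], and for random partitions it is known as the "rich get richer" property (see [7] for Gibbs partitions). None of these results is assumed below. The only result we quote is the standard convergence (1), which makes no reference to decision rules and is taken for granted in [1, eq. (7)].

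## II. GROUPS OF NEIGHBORS AND TREATMENT OF TIES

Suppose that a test pair $(x,\theta)$ and $n\ge k$ training pairs are drawn independently from one distribution on $\mathbb R^m\times\{w_1,\dots,w_c\}$. Write $X_k=\langle x_1,\dots,x_k\rangle$ for the $k$ training patterns nearest to $x$, with equal distances ordered by sample index, and $\theta_1,\dots,\theta_k$ for their classes.

A *weighted rule* $T$ gives neighbor $i$ a measurable weight $t_i(x,X_k)\ge0$, which may also depend on $n$. It selects a class of greatest total weight, uniformly at random if there are several. The *majority rule* $M$ has all $t_i=1$. The probability that $T$ errs is denoted by $P_n(e\mid T)$.

Put two neighbors in the same *group* if they have the same class. We call the resulting partition of $\{1,\dots,k\}$ the *grouping*. It does not record which class belongs to which group. Unless all its weights are zero, $T$ picks one of the heaviest groups uniformly at random and announces the class of that group. In particular, $M$ picks one of the largest groups.

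## III. ASYMPTOTIC OPTIMALITY OF THE MAJORITY RULE

The sample size enters only through the fact that, for fixed $k$,

$$
\varepsilon_n=E\sum_{i=1}^k\sum_{j=1}^c\bigl|P(w_j\mid x_i)-P(w_j\mid x)\bigr|\longrightarrow 0
\qquad(n\to\infty). \tag{1}
$$

For continuous posterior probabilities this follows from bounded convergence, as in Cover and Hart [8]. Indeed, almost surely every ball about $x$ eventually contains $k$ training patterns, so $x_i\to x$. For an arbitrary distribution, apply to $f=P(w_j\mid\cdot)$ the following result of Stone [9], in the form given in [3, Lemma 5.4]: if $E|f(x)|<\infty$ and $k/n\to0$, then $k^{-1}\sum_{i=1}^kE|f(x_i)-f(x)|\to0$.

*Theorem:* In the setting of Section II, with $k$ fixed, $P_n(e\mid M)$ tends to a limit $P(e\mid M)$, and every weighted rule $T$ satisfies

$$
\liminf_{n\to\infty}P_n(e\mid T)\ \ge\ P(e\mid M).
$$

*Proof:* Given $x$ and $X_k$, the weights are constants and $\theta,\theta_1,\dots,\theta_k$ are independent. Replace the distribution $P(\cdot\mid x_i)$ of $\theta_i$ by $p=P(\cdot\mid x)$, one $i$ at a time. The conditional probability of any event changes by at most the double sum in (1), so the overall error of each rule changes by at most $\varepsilon_n$. After the replacement, the error of $M$ does not depend on $n$. It therefore suffices to prove that $M$ is best when the weights are constants and $\theta,\theta_1,\dots,\theta_k$ are independent draws from $p$.

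Fix a grouping $\pi$. For each of its groups $G$, let

$$
s(G)=P(\text{the grouping is }\pi\text{, and }\theta\text{ is the class of }G).
$$

This is what $\pi$ contributes to the probability of a correct decision if the rule picks $G$. We claim that $s(B)\le s(A)$ for any two groups with $d=|A|-|B|\ge0$.

Set aside $d$ members of $A$, leaving a group $A'$ of the same size as $B$. Draw first the classes of the $k-d$ neighbors not set aside. If these neighbors are grouped as $\pi$ prescribes, put

$$
U=p(\text{class of }A'),\qquad V=p(\text{class of }B),
$$

and otherwise put $U=V=0$. Interchanging the draws of $A'$ and $B$, member for member, preserves the joint distribution of the draws and interchanges $U$ and $V$. Hence $U$ and $V$ are identically distributed.

Now draw the remaining $d+1$ classes. To complete $\pi$, each of the $d$ neighbors set aside must receive the class of $A'$. The test class $\theta$ then matches $A$ with probability $U$ and $B$ with probability $V$. The inequality of arithmetic and geometric means gives

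$$
s(B)=E\bigl[U^dV\bigr]\ \le\ E\!\left[\frac{d\,U^{d+1}+V^{d+1}}{d+1}\right]=E\bigl[U^{d+1}\bigr]=s(A). \tag{2}
$$

Thus, for every grouping, each group that $M$ may pick maximizes $s$. Summing over the groupings shows that $M$ is correct at least as often as any rule with a nonzero weight.

If all the weights are zero, $T$ guesses and is correct with probability $1/c\le\sum_jp(w_j)^2$. The right side is the probability of a correct decision with weights $(1,0,\dots,0)$, a case already covered. ∎

## IV. CONCLUSION

For fixed $k$, the asymptotic optimality of the majority rule comes down to the single line (2). A weighted rule chooses among groups of agreeing neighbors, and in the limit a largest group is always a best choice. The argument does not require the weights to converge. In the setting of Section II it also gives $P_n(e\mid M)\le P_n(e\mid T)+2\varepsilon_n$ for every $n\ge k$, so the advantage that weighting can have in a finite sample tends to zero uniformly over all weighted rules.
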